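\documentclass{article}
\usepackage{mathptmx,fullpage,parskip,amsmath,amssymb,amsthm,natbib}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\title{The Inner-Product Complexity of Gaussian Kernel SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study algorithms for Gaussian kernel SVMs that handle the data only through
inner products, vector additions and random Gaussian vectors. Kernelized
solvers and random Fourier features are of this kind, and use about $m^2$ such
operations on $m$ examples. For regularization $\lambda=1/m$ and a sufficiently
small fixed accuracy, we show that $m^{3/2\pm o(1)}$ operations are necessary
and sufficient, in the worst case over data of unrestricted dimension. The upper
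bound holds for every bandwidth. It comes from an explicit approximation,
adapted to the predictor, which uses about $1/\epsilon$ projections per example
where Fourier features use $1/\epsilon^2$. Scalar arithmetic is counted
separately, and remains $m^{2+o(1)}$. The lower bound needs no complexity
assumption. When the dimension and the radius-to-bandwidth ratio are polynomial
in $m$, the same exponent $3/2$ gives the communication needed by two parties
who hold different coordinates of the data.
\end{abstract}

\section{Introduction}

A stochastic solver for a linear SVM touches each example twice, once to take
an inner product and once to add it to the weight vector. With a Gaussian
kernel the count grows sharply. A kernelized solver compares the example with
every support vector. The random Fourier features of \citet{RR07} compare it
with about $1/\epsilon^2$ random directions, where $\epsilon$ is the error
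allowed in a prediction, relative to the norm of the predictor. On $m$ examples,
with $\lambda=1/m$ (that is, $C=1$) and fixed accuracy in the objective, either
method takes about $m$ inner products per example.

\citet{CKS11} proposed judging an approximation of the kernel by its
computational cost. Every inner product is a pass over the nonzero coordinates
of an example, whereas each of their Taylor features takes constant time. They
attributed this advantage to giving up shift and rotation invariance. This
raises the question of how much invariance has to cost.

We answer it for {\em invariant algorithms}, by which we mean those that never
look at a coordinate. They may add vectors, take inner products, draw Gaussian
vectors, and compute freely with the resulting scalars. All of the above methods
except the Taylor features are of this kind.

First, a Gaussian kernel expansion with $n$ terms can be evaluated to error
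$\epsilon$ times its norm, plus a negligible additive term, using $1/\epsilon$
vector operations per term and per test point, up to factors subpolynomial in $n$
and polylogarithmic in the accuracies (Theorem~\ref{thm:eval}). The count does
not depend on the dimension, the bandwidth or the radius of the data. It follows
that the SVM with $\lambda=1/m$ can be solved to any fixed accuracy with
$m^{3/2+o(1)}$ vector operations (Theorem~\ref{thm:train}). Second, for a small
absolute accuracy and in dimension polynomial in $m$, every invariant algorithm
needs $\Omega(m^{3/2}/\log m)$ of them, even with exact arithmetic
(Theorem~\ref{thm:lower}).

These statements concern access to the data. Our algorithm also does
$m^{2+o(1)}$ scalar work, and we do not claim that it runs faster than methods
which use coordinates. Section~\ref{sec:comparison} makes that comparison, and
also treats sparse data and communication.

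{\bf Related Work}
\citet{CMS15} showed that a number of kernel evaluations quadratic in
$1/\lambda$ is needed, in the worst case over kernel matrices, when these are
the only access to the data. Our model also allows linear combinations of
examples, and is close to the vector-matrix-vector queries of \citet{RWZ20}. The
quadratic time lower bound of \citet{BIS17} applies to all algorithms, but
assumes SETH and superpolynomially small error. Fast transforms and hashing
\citep{LSS13,PP13,A20,MSW26} produce features cheaply by using coordinates, and
still take about $1/\epsilon^2$ linear measurements of a high-dimensional
example.

Our upper bound treats a dominant subspace exactly and samples the rest, the
idea by which Hutch++ \citep{MMMW21} turns $1/\epsilon^2$ into $1/\epsilon$ for
traces. The subspace is a form of active subspace \citep{CDW14}, found with a
randomized range finder \citep{HMT11}. We also use local Taylor expansions
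\citep{YDD04}, region growing \citep{AP90} and the logarithmic method
\citep{BS80}. The lower bound rests on an inequality of \citet{HLPS19}.

\section{Invariant Algorithms and Sketches}

After rescaling we may take
$K(x,x')=e^{-\|x-x'\|^2/2}=\inner{\phi(x),\phi(x')}$ on $\R^d$. The map $\phi$
has unit norm and is $1$-Lipschitz. Writing $w(x)=\inner{w,\phi(x)}$, the SVM
objective is
\begin{equation}\label{eq:svm}
p(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^m\bigl(1-y_iw(x_i)\bigr)_+ ,
\end{equation}
with minimum $p^*$. To {\em train to accuracy $\epsilon$} is to output
coefficients $\alpha$ with $p(\sum_i\alpha_i\phi(x_i))\le p^*+\epsilon$, with
probability at least $2/3$.

An invariant algorithm is given the labels, and holds the input points as opaque
vectors. Its {\em vector operations} are drawing a standard Gaussian vector,
adding a multiple of one vector to another (possibly zero) vector, and taking an
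inner product. Only the last reveals anything. Inner products are exact unless
stated otherwise. A {\em $b$-bit} inner product returns some number within
$2^{-b}$ of the truth, provided both vectors have norm at most $2^b$. The errors
may depend on everything except future random choices.

Call a random linear map $S$ a {\em $\nu$-sketch} if $\E\|Su\|^2=\|u\|^2$ and
$\E\|Su\|^4\le(1+\nu)\|u\|^4$ for all $u$. Polarization gives
\begin{equation}\label{eq:var}
\E\inner{Su,Sv}=\inner{u,v},\qquad
\operatorname{Var}\inner{Su,Sv}\le\nu\|u\|^2\|v\|^2 .
\end{equation}
By Minkowski's inequality, $S\otimes I$ and $S\oplus I$ are also
$\nu$-sketches. Composing or tensoring independent sketches therefore multiplies
their values of $1+\nu$. A matrix with $h$ rows and independent $N(0,1/h)$
entries is a $(2/h)$-sketch. We use two known results.

\begin{claim}[\citealp{PP13,ANW14}]\label{cl:ts}
TensorSketch is an $O(1/h)$-sketch from $\R^a\otimes\R^{a'}$ to $\R^h$, and can
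be applied to $u\otimes v$ in time
$O(\mathrm{nnz}(u)+\mathrm{nnz}(v)+h\log h)$.
\end{claim}

As in \citet{A20}, we can {\em merge} $k$ vectors, one at a time, by independent
TensorSketches with $O(k/\nu)$ outputs. For $\nu\le1$ this gives a $\nu$-sketch
of their tensor product.

\begin{claim}[\citealp{T12}]\label{cl:bern}
If $W_1,\dots,W_L$ are independent symmetric $n\times n$ matrices with
$\E W_l=0$, $W_l\preceq I$ and $\E W_l^2\preceq I$, then
$\Pr[\lambda_{\max}(\sum_lW_l)\ge t]\le n\exp(-t^2/(2L+2t/3))$.
\end{claim}

\section{Deflated Taylor Features}

The Taylor features of \citet{CKS11} represent $\phi$ as
\begin{equation}\label{eq:taylor}
\phi(x)=\bigoplus_{k\ge0}\frac{e^{-\|x\|^2/2}}{\sqrt{k!}}\,x^{\otimes k}.
\end{equation}
We begin with a single degree $k$. Projecting each factor on $h$ random
directions gives an error of order $h^{-1/2}$. However, only the part of the
error that is linear in the noise is this large, and it is governed by the
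gradient of the predictor. We will find a subspace of dimension about $h$
outside of which the gradient is itself of order $h^{-1/2}$, at every point of
the unit sphere. Norms of tensors are Euclidean.

\begin{lemma}\label{lem:degree}
Let $T=\sum_{j=1}^n\alpha_jx_j^{\otimes k}$, with $k\ge1$, and let
$\epsilon,\delta\in(0,\frac12)$. An invariant algorithm constructs an estimator
of $z\mapsto\inner{T,z^{\otimes k}}$ whose error at each fixed $z$ is at most
$\epsilon\|T\|\|z\|^k$ with probability $1-\delta$. For each $x_j$ and each $z$
it uses $O(k^3\epsilon^{-1}\log\frac n\delta)$ vector operations and
$\epsilon^{-2}\mathrm{poly}(k,\log\frac n{\epsilon\delta})$ scalar operations.

If $\|\alpha\|_1\le1$ and all points have norm at most $a$, where $a\ge2$, then
using $b$-bit inner products with a suitable
$b=O(\log d+k\log\frac{nka}{\epsilon\delta})$ adds at most $\delta$ to the error.
\end{lemma}

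\begin{proof}
Put $h=\lceil10k/\epsilon\rceil$ and
$F=\sum_j\alpha_jx_j(x_j^{\otimes(k-1)})^\top$, so that $\|F\|_F=\|T\|$.

{\em The subspace.} Take $L=O(\log\frac n\delta)$ independent $(1/h)$-sketches
$S_l$ on $(\R^d)^{\otimes(k-1)}$. Each applies an independent Gaussian matrix
with $O(kh)$ rows to every factor, and merges the results. (For $k=1$, take
$S_l=1$.) Let $Y=[FS_1^\top,\dots,FS_L^\top]$. Its $O(Lkh)$ columns are linear
combinations of the $x_j$, and forming them costs $O(Lk^2h)$ vector operations
per $x_j$. If $n$ is less than the number of columns, we skip the construction
and evaluate $\sum_j\alpha_j\inner{x_j,z}^k$ directly.

We claim that with probability $1-\delta/3$, every orthogonal projection $Q$
satisfies
\begin{equation}\label{eq:deflate}
\|QF\|_\op^2\le\|T\|^2/h+2\|QY\|_\op^2 .
\end{equation}
This is trivial if $T=0$. Otherwise put $\mu=\|T\|^2/h$ and
$A=(FF^\top+\mu I)^{-1/2}F$, so that $\|A\|_\op\le1$ and $\|A\|_F^2\le h$. The
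matrices $W_l=A(I-S_l^\top S_l)A^\top$ have mean zero, satisfy $W_l\preceq I$,
and act on a common space of dimension at most $n$. For a unit vector $u$,
applying \eqref{eq:var} to each coordinate gives
$\E\|W_lu\|^2\le h^{-1}\|A\|_F^2\|A^\top u\|^2\le1$. By Claim~\ref{cl:bern},
$\sum_lW_l\preceq\frac L2I$ except with probability $ne^{-3L/28}$. Rearranging
gives $FF^\top\preceq\mu I+\frac2LYY^\top$, which implies \eqref{eq:deflate}.

Let $P$ project on the range of $Y$, and put $Q=I-P$. Then $QY=0$.

{\em The projections.} Draw independent Gaussian sketches $G_1,\dots,G_k$ with
$h$ rows, and define $B_tx=(Px,G_tQx)$, writing $Px$ in an orthonormal basis of
the range of $Y$. The vector $B_tx$ is determined by $Y^\top x$, $G_tx$,
$Y^\top Y$ and $G_tY$. The last two follow from the vectors $Y^\top x_j$ and
$G_tx_j$ by scalar arithmetic.

By homogeneity take $\|z\|=1$. We have
\[
\sum_j\alpha_j\prod_{t=1}^k\inner{B_tx_j,B_tz}
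=\Bigl\langle T,\bigotimes_{t=1}^k(z+e_t)\Bigr\rangle,\qquad
e_t=Q(G_t^\top G_t-I)Qz .
\]
The $e_t$ are independent and centered, with covariance
$(\|Qz\|^2Q+Qzz^\top Q)/h\preceq2Q/h$. Expand the right side according to the
set of factors in which $e_t$ is chosen. The empty set gives
$\inner{T,z^{\otimes k}}$, and the other terms are centered and uncorrelated. A
set of size $s$ contributes variance at most $(2/h)^s\|T\|^2$. Since $T$ is
symmetric, a singleton contributes at most $(2/h)\|QFz^{\otimes(k-1)}\|^2$. By
\eqref{eq:deflate}, the variance is at most
\begin{equation}\label{eq:key}
\frac{2k}h\|QF\|_\op^2+\sum_{s\ge2}\binom ks\Bigl(\frac2h\Bigr)^s\|T\|^2
\le\frac{6k^2}{h^2}\|T\|^2 .
\end{equation}

{\em The features.} Let $\tilde\phi(x)$ merge $B_1x,\dots,B_kx$ with
$\nu=\epsilon^2/100$. Store $\tilde w=\sum_j\alpha_j\tilde\phi(x_j)$, and
estimate by $\inner{\tilde w,\tilde\phi(z)}$. Each $B_t$ is a $(2/h)$-sketch, so
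by \eqref{eq:var} and Cauchy--Schwarz, merging adds variance at most
$\nu(1+2/h)^k\|T\|^2$. The total is below $\epsilon^2\|T\|^2/10$. We take the
median of $O(\log\frac1\delta)$ independent copies with the same $P$. The
operation counts follow.

{\em Precision.} Put $\zeta=2^{-b}$, and let $H$ stand for quantities of size
$(nka/\epsilon\delta)^{O(k)}$. Except with probability $\delta/3$, all Gaussian
vectors have norm at most $2^b$, and their inner products with the points are at
most $\mathrm{poly}(nka/\epsilon\delta)$. The matrix $\hat Y$ actually formed is
then within $H\zeta$ of $Y$, and $\hat Y^\top\hat Y$ is known to within $H\zeta$.
Diagonalize the computed Gram matrix, to accuracy $\zeta$. Keep the eigenvectors
$E$ whose eigenvalues $\Lambda$ exceed $\sqrt\zeta$, and let $P$ project on the
range of $U=\hat YE\Lambda^{-1/2}$. Then $\|U^\top U-I\|_\op\le H\sqrt\zeta$ and
$\|QY\|_\op^2\le H\sqrt\zeta$.

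The second bound adds $H\sqrt\zeta$ to \eqref{eq:key}, which still applies
because $P$ is fixed before the $G_t$ are drawn. By the first, each computed
$B_tx$ is within $H\sqrt\zeta$ of its true value in the basis
$U(U^\top U)^{-1/2}$. The features are multilinear in these vectors, so the
total additional error is at most $H\zeta^{1/4}\le\delta$.
\end{proof}

\paragraph{Removing the Radius}
The degree needed in \eqref{eq:taylor} grows with the radius of the data, so we
expand around several centers. Dropping the distant terms of an expansion can
destroy cancellations and increase its norm. We avoid this by letting the
truncation in degree, which is an orthogonal projection, remove them. Below,
$O^*$ hides a factor $2^{O(\sqrt{\log n})}\,\mathrm{polylog}(1/\epsilon\delta)$.

\begin{theorem}\label{thm:eval}
Let $f=\sum_{j=1}^n\alpha_j\phi(x_j)$ and $\epsilon,\delta\in(0,\frac12)$. An
invariant algorithm constructs a random function $\tilde f$ such that, for each
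fixed $z\in\R^d$, with probability $1-\delta$,
\[
|\tilde f(z)-f(z)|\le\epsilon\|f\|+\delta\|\alpha\|_1 .
\]
An evaluation takes $O^*(1/\epsilon)$ vector operations and
$O^*(n+1/\epsilon^2)$ scalar operations, and the construction takes $n$ times as
many. If all points have norm at most $R$, where $R\ge2$, then $b$-bit inner
products with $b=O^*(1)+O(\log dR)$ suffice.
\end{theorem}

\begin{proof}
Assume $n\ge2$ and $\|\alpha\|_1=1$. Put $L=\lceil\sqrt{\log n}\,\rceil$,
$t_0=\sqrt{2\ln(4/\delta)}$ and $t_i=20^it_0$. Project every point, minus $x_1$,
on $O(\log\frac n\delta)$ Gaussian vectors. Let $\Delta$ be the suitably scaled
distance between the computed projections. It is always a pseudometric. By the
Johnson--Lindenstrauss lemma, with probability $1-\delta/2$ all pairs among
$x_1,\dots,x_n,z$ satisfy
\[
\|x-x'\|-1\le\Delta(x,x')\le2\|x-x'\|+1 .
\]

Let $N_i(x)=\{j:\Delta(x,x_j)\le t_i\}$. Each $x_j$ has a {\em level} $i<L$ at
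which $|N_{i+1}(x_j)|\le n^{1/L}|N_i(x_j)|$, since otherwise $|N_L(x_j)|>n$.
Among the points of level $i$, choose as centers a maximal subset whose
$\Delta$-distances exceed $2t_i$. Give such a center $c$ the index set
$J_c=N_{i+1}(c)$ and the degree $r_c=49t_i^2$. Within a level the sets $N_i(c)$
are disjoint, so $\sum_c|J_c|\le Ln^{1+1/L}$. Also $r_c=O^*(1)$.

Write \eqref{eq:taylor} with the origin at $c$, and let $\Pi_c$ project on the
degrees at most $r_c$. Define $f_c=\Pi_c\sum_{j\in J_c}\alpha_j\phi(x_j)$. Store
its constant term, and apply Lemma~\ref{lem:degree} to each other degree, with
$\delta/(8r_c)$ in place of $\delta$.

If no $x_j$ has $\Delta(z,x_j)\le3t_0$, then $|f(z)|\le e^{-t_0^2/2}=\delta/4$,
and we output zero. Otherwise take such an $x_j$, say of level $i$, and a center
$c$ of that level with $\Delta(x_j,c)\le2t_i$. We output the estimate of
$f_c(z)$. By Cauchy--Schwarz over the degrees, its error is at most
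$\epsilon\|f_c\|$, with probability $1-\delta/2$.

It remains to compare $f_c$ with $f$. The squared norms of the homogeneous parts
of $\phi(x)$ form a Poisson distribution with mean $a^2=\|x-c\|^2$. By the
Chernoff bound, its tail beyond $r$, on the side away from $a^2$, is at most
\[
\exp\bigl(-r\ln(r/a^2)+r-a^2\bigr)\le\exp\bigl(-(\sqrt r-a)^2\bigr).
\]
Here $\sqrt{r_c}=7t_i$, while $\|z-c\|\le6t_i$ and $\|x_j-c\|\ge8t_i$ for
$j\notin J_c$. Hence $\|(I-\Pi_c)\phi(z)\|\le\delta/4$ and
$\|f_c-\Pi_cf\|\le\delta/4$. It follows that $\|f_c\|\le\|f\|+\delta/4$ and,
since $\|f\|\le1$, that $|f_c(z)-f(z)|\le\delta/2$.

This leaves $\delta/4$ for rounding. All points used with $c$ lie within
$a=O^*(1)$ of it, so the last part of Lemma~\ref{lem:degree} applies. Rounding
the squared norms in \eqref{eq:taylor} adds only $2^{-b}a^{O(r_c)}$.
\end{proof}

The algorithm uses only differences of points, so it is shift invariant as well.

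\section{Training}

The approximation depends on the predictor, which changes at every step of
training. We therefore approximate blocks of updates as they are completed. In
this section $O^*$ hides a factor $(\lambda\epsilon)^{-o(1)}$.

\begin{theorem}\label{thm:train}
For every data set and all $\lambda,\epsilon\in(0,1]$, an invariant algorithm
trains the SVM \eqref{eq:svm} to accuracy $\epsilon$ with
$O^*(\lambda^{-3/2}\epsilon^{-2})$ vector operations and
$O^*(\lambda^{-2}\epsilon^{-3})$ scalar operations. On data of norm at most $R$,
where $R\ge2$, it needs only $b=O^*(1)+O(\log dR)$ bits per inner product.
\end{theorem}

\begin{proof}
Put $\eta=\epsilon/36$, $\gamma=1-\eta\lambda$ and
$n=\lceil\ln(1/\eta)/(\eta\lambda)\rceil$, and start from $w_1=0$. At step
$t\le n$, draw a uniformly random example $(x_t,y_t)$ and obtain an estimate
$v_t$ of $w_t(x_t)$. Set $c_t=y_t$ if $y_tv_t<1$, and $c_t=0$ otherwise. Update
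\[
w_{t+1}=\gamma w_t+\eta c_t\phi(x_t).
\]
The coefficients always have $\ell_1$ norm at most $1/\lambda$. While the
estimates are accurate to within $\eta$, we have $c_tw_t(x_t)\le1+\eta$. Then
$\|w_{t+1}\|^2\le\gamma\|w_t\|^2+5\eta$, and so $\|w_t\|^2\le5/\lambda$.

When a dyadic block of steps $[s,s')$ ends, apply Theorem~\ref{thm:eval} to its
contribution $w_{s'}-\gamma^{s'-s}w_s$, which has $s'-s$ terms. Each $w_t$ is a
combination of at most $L=\log_2(2n)$ contributions, with weights in $[0,1]$.
Let $v_t$ be the same combination of their estimates. We use accuracy
$\eta\sqrt\lambda/(10L)$ and $\delta=\eta\lambda/(3nL)$. The example $x_t$ is
independent of the approximations built before it, so all evaluations succeed
with probability $1-\eta\lambda/3$. On that event, by induction, every
contribution has norm at most $2\sqrt{5/\lambda}$ and every $v_t$ is accurate to
within $\eta$. Each step belongs to at most $L$ blocks, which gives the
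operation counts.

Let $w^*$ be the optimum, let $p_t$ be the objective on example $t$ alone, and
put $g_t=\lambda w_t-c_t\phi(x_t)$. On the good event, $\|g_t\|\le4$ and
\[
p_t(w^*)\ge p_t(w_t)+\inner{g_t,w^*-w_t}+\tfrac\lambda2\|w^*-w_t\|^2-\eta .
\]
Since $w_{t+1}=w_t-\eta g_t$, this gives
\[
\|w_{t+1}-w^*\|^2\le\gamma\|w_t-w^*\|^2-2\eta\bigl(p_t(w_t)-p_t(w^*)\bigr)+18\eta^2 .
\]
Sum with weights $\gamma^{n-t}$, using $\gamma^n\le\eta$,
$\sum_t\gamma^{n-t}\ge1/(2\eta\lambda)$ and $\|w^*\|^2\le2/\lambda$. The
weighted average of $p_t(w_t)-p_t(w^*)$ is at most $11\eta$. Off the good event
it is at most $3/\lambda$. Example $t$ is independent of $w_t$, so by convexity
the weighted average $\bar w$ of the iterates has $\E p(\bar w)-p^*\le12\eta$.
Markov's inequality completes the proof.
\end{proof}

Kernelized Pegasos \citep{SSS07} takes about $(\lambda\epsilon)^{-2}$ inner
products, so the saving is roughly a factor $\lambda^{-1/2}$.

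\section{Lower Bounds}

Suppose that two parties hold complementary sets of coordinates of all the
examples, and share the labels and random bits. They can run an invariant
algorithm by each storing their own coordinates of every vector. An inner
product is the sum of two local ones, so a $b$-bit inner product costs $O(b)$
bits, and the other operations cost nothing. We bound the communication using
the following result.

\begin{claim}[\citealp{HLPS19}]\label{cl:hlps}
Let two parties hold the two halves of finitely many independent pairs of
uniform signs, each pair having correlation $\rho$. Let $P_\rho$ be the law of
the transcript of an interactive protocol of at most $k$ bits. Then
$\mathrm{KL}(P_\rho\|P_0)\le\rho^2k$.
\end{claim}

\begin{lemma}\label{lem:comm}
Let $s\in\{\pm1\}^n$ be uniform. The parties hold $u_1,\dots,u_n$ and
$v_1,\dots,v_n$ in $\{\pm1\}^\ell$, where given $s$ the pairs $(u_{ia},v_{ia})$
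are independent, with uniform marginals and correlation $s_i\rho$. A public-coin
protocol which announces $90\%$ of $s$ correctly with probability $1/2$ uses at
least $(0.16n-1)/\rho^2$ bits.
\end{lemma}

\begin{proof}
If $\rho=0$, the transcript is independent of $s$, and by Hoeffding's inequality
the protocol succeeds with probability at most $e^{-0.32n}$. So the joint laws
of $s$, the coins and the transcript, under $\rho$ and under $0$, have
divergence at least $0.16n-\ln2$. For fixed $s$ and coins, replacing $v_i$ by
$s_iv_i$ puts us in the setting of Claim~\ref{cl:hlps}.
\end{proof}

We now build a training set whose support vectors reveal $s$.

\begin{theorem}\label{thm:lower}
There are absolute constants $\epsilon_0>0$ and $\ell_0$ such that the following
hold for all large $m$ and all integers $\ell_0\le\ell\le\sqrt m$. To train the
SVM with $\lambda=1/m$ to accuracy $\epsilon_0$:
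\begin{enumerate}
\item[(a)] any two-party protocol needs $\Omega(m\ell)$ bits, even when
$d\le m$ and each example has at most $2\ell+1$ nonzeros and norm
$O(\sqrt{\log m})$;
\item[(b)] any invariant algorithm with $b$-bit inner products needs
$\Omega(m\ell/b)$ of them on such data;
\item[(c)] any invariant algorithm with exact inner products needs
$\Omega(m^{3/2}/\log m)$ vector operations, on dense data of dimension
polynomial in $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\theta=1/200$, $\epsilon_0=\theta^4$, $\ell_0=100/\theta^2$,
$n=\lfloor\theta^2m\rfloor$ and $\rho=2/(\theta\sqrt\ell)$. Draw $s,u,v$ as in
Lemma~\ref{lem:comm}. Then $Z_i=s_i\inner{u_i,v_i}/\sqrt\ell$ has mean
$2/\theta$ and variance at most one. Points have three blocks of coordinates.
The first two have size $\ell$ and go to the two parties, and the third is public.

{\em The data.} Let $A=m/(8\ell)$, and define $\tau$ by
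$A(1-e^{-2\tau^2})^2=1$. The $4\ell$ {\em anchors} are
$(\tau\xi e_a,\tau\xi'e_a,0)$, for $a\le\ell$ and $\xi,\xi'=\pm1$, with label
$\xi\xi'$. Spread $m-n$ examples evenly over them, so that each occurs at least
$A$ times. Let $w_0$ be $A$ times the sum of $\xi\xi'\phi(\cdot)$ over the
distinct anchors. Then
\[
w_0(x,x',0)=4Ae^{-\tau^2-(\|x\|^2+\|x'\|^2)/2}\sum_a\sinh(\tau x_a)\sinh(\tau x'_a),
\]
so every anchor has margin exactly one. At $\bar x_i=(u_i,v_i,0)/\sqrt\ell$ we get
\begin{equation}\label{eq:signal}
w_0(\bar x_i)=\mu s_iZ_i,\qquad
\mu=4Ae^{-1-\tau^2}\sqrt\ell\,\sinh^2(\tau/\sqrt\ell)\ge\frac{\sqrt m}{4\ell},
\end{equation}
using $\tau^2\ge1/(2\sqrt A)$ and $\tau\to0$.

Put $\kappa=\theta/\mu\le4\theta\ell/\sqrt m\le4\theta$, and define $R$ by
$e^{-R^2/2}=\kappa$. The remaining $n$ examples are the {\em probes}
$x_i=\bar x_i+(0,0,Re_i)$, with independent uniform labels $y_i$. Define
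$\psi_i$ by
\begin{equation}\label{eq:psi}
\phi(x_i)=\kappa\phi(\bar x_i)+\sqrt{1-\kappa^2}\,\psi_i .
\end{equation}
Evaluating kernels shows that $\psi_i$ is a unit vector, and is orthogonal to
$\phi(x)$ whenever the third block of $x$ is orthogonal to $e_i$. In particular
the $\psi_i$ are orthonormal, and $w_0(x_i)=\theta s_iZ_i$.

{\em Near-optimal solutions.} For a probe, let $\beta_i=1$ if $y_i=-s_i$, and
$\beta_i=0$ otherwise. Give the copies of each anchor weights $\beta_i\in[0,1]$
which sum to $A$. With $w_\beta=\sum_{i\le m}\beta_iy_i\phi(x_i)$, completing
the square gives
\begin{equation}\label{eq:gap}
mp(w)=\text{const}+\Phi(w),\qquad
\Phi(w)=\tfrac12\|w-w_\beta\|^2
+\sum_{i\le m}\Bigl[(1-y_iw(x_i))_+-\beta_i(1-y_iw(x_i))\Bigr].
\end{equation}
Every bracket is nonnegative. We test this at
$w_1=w_0+\sqrt{1-\kappa^2}\sum_{\text{probes}}\beta_iy_i\psi_i$. The anchor
brackets vanish. For either value of $\beta_i$, the bracket of a probe is at
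most $(1-\theta Z_i)_+\le\theta^2(Z_i-\E Z_i)^2/4$, whose mean is at most
$\theta^2/4$.

Next, $w_\beta-w_1$ is $\kappa$ times the sum of the $n$ independent vectors
$\beta_iy_i\phi(\bar x_i)$. These have norm at most one and mean
$-\frac12\E s_i\phi(\bar x_i)$. For $i\ne j$,
\[
\E[K(\bar x_i,\bar x_j)\mid s]
=e^{-2}\bigl(\cosh^2(1/\ell)+s_is_j\rho^2\sinh^2(1/\ell)\bigr)^\ell .
\]
By the mean value theorem, $\E s_is_jK(\bar x_i,\bar x_j)\le\rho^2/\ell$. The
squared norm of the mean is thus at most $1/(\theta\ell)^2$, and
\[
\E\Phi(w_1)\le\frac{\theta^2n}4
+\frac{\kappa^2}2\Bigl(n+\frac{n^2}{\theta^2\ell^2}\Bigr)\le17\theta^2n .
\]
With probability $0.9$ we have $\Phi(w_1)\le170\theta^2n$. By \eqref{eq:gap},
every $w$ with $p(w)\le p^*+2\epsilon_0$ then satisfies
$\|w-w_\beta\|^2\le348\theta^2n$. Put
$\hat\alpha_i=\inner{w,\psi_i}/\sqrt{1-\kappa^2}$. Bessel's inequality gives
$\sum_i(\hat\alpha_i-\beta_iy_i)^2\le349\theta^2n$, and so
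\begin{equation}\label{eq:decode}
|y_i\hat\alpha_i-\beta_i|\le1/3\quad\text{for at least $90\%$ of the probes.}
\end{equation}
For $w=\sum_i\alpha_i\phi(x_i)$ we have $\hat\alpha_i=\alpha_i$. Rounding
$y_i\alpha_i$ thus reveals $\beta_i$, and hence $s_i$, for these probes.
Announcing the guesses takes $n$ bits, so Lemma~\ref{lem:comm} proves (a). The
simulation above gives (b).

{\em Exact inner products.} Take $\ell=\lfloor\sqrt m\rfloor$, and suppose the
algorithm makes $q\le m^2$ vector operations. We add noise to the data, so that
exact answers are no more useful than rounded ones. Let $N=m^{20}$. Replace the
third block of example $i$ by $R_iz_i$, with independent $z_i\sim N(0,I_N/N)$,
where $R_i=R$ for probes and $R_i=m^{-2}$ for anchors. Call the result $x_i'$.

With probability $1-o(1)$ there are orthonormal $e_i$ within $m^{-8}$ of the
$z_i$, and we use them to define the noiseless data. Then
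$\|x_i'-x_i\|\le2m^{-2}$. Near-optimal predictors have norm at most $2\sqrt m$,
so an $\epsilon_0$-optimal $w=\sum_i\alpha_i\phi(x_i')$ is $2\epsilon_0$-optimal
for the noiseless data, and \eqref{eq:decode} applies. There is a unit vector
within $O(m^{-8})$ of $e_i$ which is orthogonal to every $z_j$ with $j\ne i$.
Using it in place of $e_i$ in \eqref{eq:psi} gives $\psi_i'$, within $O(m^{-7})$
of $\psi_i$, with $\inner{w,\psi_i'}=\alpha_i\inner{\phi(x_i'),\psi_i'}$. Hence
$\alpha_i=(1+o(1))\hat\alpha_i+o(1)$, and the same rounding recovers $s_i$.

It remains to simulate the algorithm. Draw its Gaussian vectors in advance, and
write their third blocks as $R_iz_i$ too, with $R_i=\sqrt N$. Every inner
product it takes is a known linear function of the Gram matrix $\Gamma$ of these
$m+q$ vectors. We use the theorem of \citet{JL15} and \citet{BDER16}: when
$N/(m+q)^3\to\infty$, the Gram matrix of the $z_i$ is within $o(1)$ in total
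variation of $I+W/\sqrt N$. Here $W$ is symmetric, with independent centered
Gaussian entries of variance two on the diagonal and one above it. With
$D=\mathrm{diag}(R_i)$, we may therefore suppose that
\[
\sqrt N\,(D^{-1}\Gamma D^{-1}-I)=M_1+M_2+W,
\]
where party $j$ knows $M_j$, and $W$ is independent of everything else. The
entries of $M_1$ and $M_2$ are at most $\mathrm{poly}(m)$ with probability
$1-o(1)$.

By Gram--Schmidt, we may take the successive queries to be orthonormal symmetric
matrices $Q_t$. Given the past, the next answer is
$\inner{Q_t,M_1}+\inner{Q_t,M_2}$ plus fresh $N(0,2)$ noise. The parties
announce their two terms to precision $m^{-3}$, and add the noise publicly. This
takes $O(q\log m)$ bits, and changes the law of the answers by
$O(q/m^3)=o(1)$ in total variation. The success probability is at least
$2/3-0.1-o(1)$, so Lemma~\ref{lem:comm} proves (c).
\end{proof}

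The same data show that the power of $\epsilon$ in Theorem~\ref{thm:eval} is
optimal for $b$-bit inner products, even when test points are handled together.

\begin{corollary}\label{cor:eval}
For every small $\epsilon$ there is an expansion $f$, with $O(1/\epsilon)$ terms
and in dimension $O(1/\epsilon)$, with the following property. An invariant
algorithm which evaluates $f$ at any $n\ge10$ given points, each to within
$\epsilon\|f\|$ with probability $0.99$, needs $\Omega(n/(\epsilon b))$ inner
products of $b$ bits.
\end{corollary}

\begin{proof}
Take $\ell=\lfloor1/\epsilon\rfloor$, $m=\ell^2$ and $f=w_0$, so that
$\|f\|^2=4\ell A=m/2$. By \eqref{eq:signal}, $s_if(\bar x_i)>\epsilon\|f\|$
whenever $Z_i>3$. The sign of each estimate therefore equals $s_i$ with
probability $0.98$. Now apply Markov's inequality and Lemma~\ref{lem:comm}.
\end{proof}

\section{Comparison with Taylor and Random Fourier Features}\label{sec:comparison}

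Throughout this section $\lambda=1/m$, the accuracy is $\epsilon_0$, the
dimension and radius are polynomial in $m$, and $b=m^{o(1)}$ is large enough for
Theorem~\ref{thm:train}.

\paragraph{Computational Cost}
Following \citet{CKS11}, charge $\tilde d$ for a vector operation on data with
$\tilde d$ nonzeros per example. This charge is accurate for our algorithm,
since each addition and inner product has a difference of two examples as an
operand, and Gaussian coordinates can be drawn on first use. If invariance is
not required, we can omit the maps $B_t$ in Lemma~\ref{lem:degree} and merge $k$
copies of $x$ directly, as \citet{A20} do. Up to factors $m^{o(1)}$, the
training costs are:
\begin{center}
\begin{tabular}{lcc}
\hline
Method & Invariant & Cost\\
\hline
Kernelized SGD, random Fourier features & yes & $m^2\tilde d$\\
Deflated Taylor features & yes & $m^{3/2}\tilde d+m^2$\\
Taylor features sketched from coordinates & no & $m\tilde d+m^2$\\
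\hline
\end{tabular}
\end{center}
For $\tilde d\ge2\sqrt m+1$, Theorem~\ref{thm:lower}(b) shows that the second
row is optimal among invariant algorithms, scalar work included. (The hard data
can be made that dense by a rotation, which such an algorithm cannot detect.)
Once $\tilde d\ge m$, invariance therefore costs a factor $m^{1/2\pm o(1)}$
relative to the last row, whereas Fourier features pay a factor of about $m$.

\paragraph{Sparse Data}
Although rotations do not preserve sparsity, an invariant algorithm can still
profit from it, if only inner products are counted.

\begin{corollary}
Suppose each example has at most $\tilde d$ nonzeros, where
$\tilde d\ge2\ell_0+1$. With additions and scalar work unrestricted, the optimal
number of $b$-bit inner products for training is
$m^{1\pm o(1)}\min\{\tilde d,\sqrt m\}$.
\end{corollary}

\begin{proof}
Given Theorems~\ref{thm:train} and~\ref{thm:lower}, we need only an upper bound
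for $\tilde d\le\sqrt m$. Let $\Gamma$ be the Gram matrix of the data, and put
$\zeta=m^{-2}$. At most $m\tilde d$ coordinates are in use. Rounding the entries
of all possible data sets thus gives a fixed family of $e^{O(m\tilde d\log m)}$
matrices, one of which is within $\zeta/(8m)$ of $\Gamma$ in Frobenius norm.

Query $u^\top\Gamma v$ to precision $\zeta/8$, for independent random sign
vectors $u,v$, and discard the candidates which disagree with the answer by more
than $\zeta/4$. The close candidate survives. For a candidate $\Gamma'$ at
distance at least $\zeta$, the variable $X=u^\top(\Gamma-\Gamma')v$ has
$\E X^2\ge\zeta^2$ and $\E X^4\le9(\E X^2)^2$. By the Paley--Zygmund inequality,
$|X|\ge\zeta/2$ with probability at least $1/16$, and $\Gamma'$ is then
discarded. After $O(m\tilde d\log m)$ queries, with high probability every
survivor is within $\zeta$ of $\Gamma$. Any survivor supplies the estimates
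$v_t$ in the proof of Theorem~\ref{thm:train}.
\end{proof}

\paragraph{Communication}
Two parties can always train by adding their local Gram matrices
\citep{YVJ06}, which takes about $m^2$ numbers. Simulating
Theorem~\ref{thm:train} takes $m^{3/2+o(1)}$ bits. By
Theorem~\ref{thm:lower}(a), every protocol, invariant or not, needs
$\Omega(m^{3/2})$.

\section{Relationship to the Quadratic Kernel}

The polynomial kernel $(\inner{x,x'}+c)^r$ is homogeneous in $(x,\sqrt c)$.
Lemma~\ref{lem:degree} therefore evaluates its predictors to within
$\epsilon\|f\|\sqrt{K(z,z)}$ using $O(r^3\epsilon^{-1}\log\frac n\delta)$ vector
operations per point. For $r=1$ a single inner product is enough. For the kernel
$\inner{x,x'}^2$, consider the predictor which returns the inner product of the
first two blocks of its argument. It has norm $\sqrt{\ell/2}$, and value
$s_iZ_i/\sqrt\ell$ at $\bar x_i$, so the proof of Corollary~\ref{cor:eval}
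applies to it. The rise from one inner product to $1/\epsilon$ thus takes place
between degrees one and two. The higher degrees of the Gaussian kernel do not
change the exponent.

\section{Summary}

For $\lambda=1/m$ and small fixed accuracy, an algorithm restricted to inner
products, additions and Gaussian vectors needs $m^{3/2\pm o(1)}$ of these
operations to train a Gaussian kernel SVM in the worst case. The saving over
random Fourier features comes from choosing some of the projections according to
the predictor. We have not determined the best dependence on the training
accuracy, or the complexity when $\lambda$ is much smaller than $1/m$. The
constants and subpolynomial factors in our bounds are large, and we have not
tested the method on data.

\end{document}
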